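# A Simple Feedback Attack on Compressive Sensing, and a Homotopy Decoder That Nearly Matches It

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random matrix with $O(s\log(d/s))$ rows recovers a fixed signal in $\mathbb R^d$ up to the $\ell_2$ error of its best $s$-sparse approximation. We study how long this guarantee lasts when the matrix is reused, each signal may depend on earlier reconstructions, and the decoder is, as usual, a function of the current measurements. We show that the answer depends on the number of rows $n$ only through the ratio $n/s$, up to a logarithm of that ratio. (i) If $d\gtrsim n^2/s$, a simple feedback rule breaks every matrix and every such decoder with $O((n/s)^2\log(2n/s))$ signals. Earlier attacks on general linear sketches use about $n^2$ queries or more. The attack extends to decoders with bounded memory. (ii) A homotopy proximal mapping decoder with randomized rounding recovers $Q$ adaptively chosen signals from $O(s\log(ed/s)+s\sqrt Q)$ Gaussian measurements. For $Q\le d/s$ this is optimal up to a factor $O(\sqrt{\log 2Q})$. (iii) The same law holds for low-rank matrix recovery.

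## 1 Introduction

In compressive sensing, a signal $x\in\mathbb R^d$ is reconstructed from $y=Ux$, where $U\in\mathbb R^{n\times d}$. Let $x^s$ be the best $s$-sparse approximation of $x$. A standard goal is the $\ell_2/\ell_2$ guarantee
$$\|\hat x-x\|_2\le C\|x-x^s\|_2. \tag{1}$$
One matrix can satisfy (1) for all $x$ only if $n=\Omega(d)$ (A. Cohen et al., 2009). If $x$ is fixed before $U$ is drawn, then $n=O(s\log(d/s))$ suffices. Yang et al. (2014) obtained a refined guarantee of this instance-level type for homotopy proximal mapping (HPM), which takes one soft-thresholded gradient step for each value of a decreasing threshold. They point out that this guarantee, unlike their results for exactly sparse signals, covers only a fixed signal.

A sensing device keeps its matrix, and its reconstructions can influence what it measures next. Gilbert et al. (2012) asked whether (1) can survive such feedback. Hardt and Woodruff (2013) showed that polynomially many adaptive signals destroy it. That leaves the quantitative question of how many rows are needed for $Q$ signals. Since the known general attacks have length polynomial in $n$, one might hope that a large device is safe for a long time.

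In this paper we show that it is not. The attacker keeps a small vector $z$, draws a Gaussian vector $\theta$ on a block $S$ of $s$ coordinates, and repeats
$$x=\theta+z,\qquad z\leftarrow z+\alpha\,\operatorname{sign}([\hat x]_S),$$
cycling through the blocks and occasionally halving $z$. Correct answers force the entropy of $Uz$ to grow, but a vector of bounded size in $\mathbb R^n$ has bounded entropy. We obtain results in three settings, stated here for a fixed $C>1$.

**Setting I: arbitrary matrices and decoders.** If $n\ge s$ and $d\gtrsim n^2/s$, every decoder that carries at most $M$ bits from one signal to the next is broken by
$$O\Big(\Big(1+\frac{Mn}{s^2}\Big)\frac{n^2}{s^2}\log\frac{2n}{s}\Big)$$
signals. The usual decoders of compressive sensing have $M=0$.

**Setting II: Gaussian matrices and a homotopy decoder.** A variant of HPM with $M=0$ satisfies (1) on $Q$ adaptively chosen signals when
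$$n\gtrsim s\log(ed/s)+s\sqrt Q .$$

**Setting III: low-rank matrices.** For rank-$r$ approximation of $Q\le N/r$ adaptively chosen $N\times N$ matrices with $M=0$, the number of measurements needed is between $\Omega(rN\sqrt{Q/\log 2Q})$ and $O(rN\sqrt Q)$.

Thus, when $d/s$ is large, a matrix with the usual $n\asymp s\log(d/s)$ rows can be used about $\log^2(d/s)$ times. No decoder without memory improves this by more than a factor $O(\log\log(d/s))$, however large $s$ is.

## 2 Related Work

**Instance-level recovery.** For one signal and fixed $C$, the guarantee (1) requires $n=\Omega(s\log(d/s))$ (Price and Woodruff, 2011, 2012). Rank-$r$ approximation in Frobenius norm is possible from $O(rN)$ measurements (Clarkson and Woodruff, 2009). Our results extend these bounds from one signal to $Q$ adaptive signals.

**Attacks on general linear sketches.** Hardt and Woodruff (2013) break norm estimation and sparse recovery with $\mathrm{poly}(n)$ queries against decoders without memory. Gribelyuk et al. (2025) treat integer inputs. For norm estimation, Ahmadian et al. (2025) defeat the optimal estimator with $\tilde O(n^2)$ queries. E. Cohen and Stemmer (2026) defeat every estimator with $\tilde O(n^2)$ queries. Their result allows unlimited memory and needs only $d>40n$, so it is more general than ours in these two respects. None of these attacks becomes shorter as $s$ grows. When $n=s\cdot\mathrm{polylog}(d)$, ours has polylogarithmic length.

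**Robust sketches.** Hassidim et al. (2020) used differential privacy to protect the randomness of a sketch. E. Cohen et al. (2022) refined this approach for a variant of CountSketch and obtained robust heavy hitters with $\tilde O(s\sqrt Q)$ measurements. For CountSketch itself, E. Cohen et al. (2023) construct an input with a heavily biased sketch, using a number of queries quadratic in the number of hash tables. Our lower bound shows that, for decoders without memory, the rate $s\sqrt Q$ is essentially forced for every matrix. Our upper bound attains this rate for (1) with no logarithmic factor. The small nonlinear streaming algorithms of Gribelyuk et al. (2026) lie outside the fixed-matrix model.

**Techniques.** Our entropy accounting resembles the analysis of Maxwell's demon (Bennett, 1982). Our decoder builds on Yang et al. (2014). Thresholds based on order statistics appear, for example, in Maleki (2009). Mutual information was used to control adaptivity by Russo and Zou (2016) and Bassily et al. (2018). Bounding it through a logarithmic Sobolev inequality appears in Aras et al. (2019). Extending a statistic in a Lipschitz way outside a good set is a standard device in privacy (Kasiviswanathan et al., 2013).

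## 3 An Attack on Sparse Signal Recovery

### 3.1 Notations and Definitions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Let $\Sigma_m$ be the set of $m$-sparse vectors. The vector $[x]_S$ agrees with $x$ on $S$ and is zero elsewhere. We set $\operatorname{sign}(0)=1$, and $\operatorname{sign}([x]_S)$ is understood to vanish outside $S$. Logarithms are natural, $h$ is differential entropy, and $I$ is mutual information. The letter $c$ denotes a positive universal constant that may change from line to line.

**Definition 1 (scheme).** A scheme with $n$ measurements and $M$ bits of memory has a secret random seed $\omega$ of unlimited length, which determines $U\in\mathbb R^{n\times d}$. On the $q$-th signal it computes
$$(\hat x^{(q)},\xi_q)=\mathcal D_q(\omega,\xi_{q-1},Ux^{(q)}),\qquad \xi_q\in\{0,1\}^M,$$
where $\xi_0$ is fixed and the $\mathcal D_q$ are arbitrary measurable maps. The scheme is *memoryless* if $M=0$.

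A memoryless decoder may know $U$, use unlimited computation and randomness, and change its rule with $q$.

**Definition 2 (robustness).** An adversary chooses $x^{(q)}$ from the earlier outputs and its own randomness. A scheme is $Q$-robust if, for every adversary, (1) holds for all $q\le Q$ with probability at least $9/10$. Let $n_C(d,s,Q)$ be the least $n$ for which a memoryless $Q$-robust scheme exists.

### 3.2 Algorithm and Main Results

Given $n\ge s$, $C\ge1$ and $M\ge0$, set
$$B=\Big\lceil\Big(\frac{12000\,Cn}{s}\Big)^2\Big\rceil,\qquad D=sB,\qquad \alpha=\frac1{600\,C\sqrt B},$$
$$K=\max\Big\{1,\Big\lceil\frac{70M}{\alpha s}\Big\rceil\Big\},\qquad L=\Big\lceil\frac12\log\frac{9D}{n}\Big\rceil .$$
Let $S_1,\dots,S_B$ be disjoint blocks of $s$ coordinates. All signals will be supported on their union, and we identify such signals with vectors in $\mathbb R^D$.

> **Algorithm 1: Feedback Attack**
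>
> 1. Draw $z_1,\dots,z_K$ independently from $\mathcal N(0,\alpha^2I_D)$.
> 2. Repeat the following sweep $L$ times.
>    - For $b=1,\dots,B$, perform one round. That is, for $j=1,\dots,K$:
>      - draw a fresh standard Gaussian vector $\theta$ supported on $S_b$;
>      - submit $x=\theta+z_j$ and receive $\hat x$;
>      - set $f=\operatorname{sign}([\hat x]_{S_b})$ and $z_j\leftarrow z_j+\alpha f$.
>    - Set $z_j\leftarrow z_j/2$ for all $j$.

We state the result for a general signal model and allow the decoder an extra additive error.

**Theorem 1.** *Let $n\ge s$ and $d\ge D$. Let $\Sigma\subseteq\mathbb R^d$ contain every vector supported on a single block $S_b$; for example, $\Sigma=\Sigma_s$. Call an answer wrong if*
$$\|\hat x-x\|>C\operatorname{dist}(x,\Sigma)+\|x\|/100 .$$
*Algorithm 1 submits*
$$Q_0=KBL\le c\Big(1+\frac{C^2Mn}{s^2}\Big)\Big(\frac{Cn}{s}\Big)^2\log\frac{2Cn}{s}$$
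*signals. For every scheme with $n$ measurements and $M$ bits of memory, and for every value of its seed, the expected fraction of wrong answers exceeds $1/10$.*

**Remark 1.** Some answer is therefore wrong with probability greater than $1/10$. Repeating the attack $m$ times raises this probability to at least $1-0.9^m$. The attacker needs only $n,s,C,M$ and sees only $s$ signs per signal.

**Remark 2.** The proof uses accuracy only on the current block. It therefore also applies to the heavy hitters guarantee $\|\hat x-x\|_\infty\le C\|x-x^s\|/\sqrt s$.

**Remark 3.** Suppose $C$ is fixed, $n\le s\cdot\mathrm{polylog}(d)$ and $d\ge D$. Once $Q$ exceeds a polylogarithmic threshold, a $Q$-robust decoder must store $sQ/\mathrm{polylog}(d)$ bits. Up to logarithms, this is one bit for every measurement it has seen.

### 3.3 Proof of Theorem 1

The first proposition says that an estimate of $\theta$ moves entropy from $\theta$ into the background.

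**Proposition 1.** *Let $W$ be a random vector with finite entropy and finite second moment. Let $\xi$ take at most $2^M$ values, and let $\theta\sim\mathcal N(0,I_m)$ be independent of $(W,\xi)$. Let $A$ be a fixed matrix, and let $f=F(W+A\theta,\xi)\in\{\pm1\}^m$ with $F$ measurable. Then*
$$h(W+\alpha Af)\ \ge\ h(W)+\alpha\,\mathbb E\langle\theta,f\rangle-\frac{\alpha^2m}{2}-M\log2 .$$

*Proof.* Put $W'=W+\alpha Af$ and $\theta'=\theta-\alpha f$. Then
$$W'+A\theta'=W+A\theta=:Y.$$
The linear change of variables from $(W,\theta)$ to $(Y,\theta)$ has determinant one. In these variables, for fixed $\xi$, the map $(W,\theta)\mapsto(W',\theta')$ is
$$(Y,\theta)\mapsto\big(Y,\theta-\alpha F(Y,\xi)\big).$$
This is a bijection, and it preserves Lebesgue measure by Fubini's theorem. Hence it preserves entropy, and
$$h(W')+h(\theta')\ge h(W',\theta'\mid\xi)=h(W,\theta\mid\xi)\ge h(W)-M\log2+h(\theta).$$
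Comparing the law of $\theta'$ with the standard Gaussian gives
$$h(\theta')\le\frac m2\log2\pi+\frac12\mathbb E\|\theta'\|^2=h(\theta)-\alpha\,\mathbb E\langle\theta,f\rangle+\frac{\alpha^2m}2 .$$
The two inequalities give the claim. ∎

The second proposition shows that the vectors $z_j$ stay small, so a correct answer has to estimate $\theta$.

**Proposition 2.** *Throughout Algorithm 1, $\mathbb E\|z_j\|^2\le9\alpha^2D$. If the answer to a given signal is wrong with probability $p$, then for that signal*
$$\mathbb E\langle\theta,f\rangle\ge s\,(0.747-2\sqrt p).$$

*Proof.* In each sweep, every coordinate of $z_j$ changes once by $\pm\alpha$ and is then halved. So $z_j$ is its initial value times a factor in $(0,1]$, plus a vector with entries of magnitude at most $2\alpha$. This proves the first claim.

If the answer is not wrong, then $\operatorname{dist}(x,\Sigma)\le\|z_j\|$ gives
$$\|\hat x-\theta\|\le3C\|z_j\|+\|\theta\|/100 .$$
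Write $\langle\theta,f\rangle=\|\theta\|_1-2Z$, where $Z$ is the sum of $|\theta_i|$ over those $i\in S_b$ with $f_i\ne\operatorname{sign}(\theta_i)$. For these $i$ we have $|\theta_i|\le|\hat x_i-\theta_i|$. Thus $Z\le\sqrt s\,\|[\hat x]_{S_b}-\theta\|$. Also, $Z\le\sqrt s\,\|\theta\|$.

Use the first bound on $Z$ when the answer is not wrong, and the second when it is wrong. By the Cauchy–Schwarz inequality,
$$\mathbb EZ\le\sqrt s\Big(9C\alpha\sqrt{sB}+\frac{\sqrt s}{100}\Big)+s\sqrt p=s\,(0.025+\sqrt p).$$
Finally, $\mathbb E\|\theta\|_1=s\sqrt{2/\pi}>0.797s$. ∎

*Proof of Theorem 1.* The bound on $Q_0$ follows from the choice of parameters. Fix the seed, so that the decoder is deterministic. Since $n\le D$, there is an $n\times D$ matrix $V$ with orthonormal rows whose row space contains the rows of $U$ restricted to the blocks. For each submitted signal, $Ux$ is a function of $Vx$. We track the entropy of
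$$W=(Vz_1,\dots,Vz_K)\in\mathbb R^{Kn}.$$

Initially $h(W)=\frac{Kn}2\log(2\pi e\alpha^2)$. At all times $\mathbb E\|W\|^2\le9K\alpha^2D$, by Proposition 2. The Gaussian maximizes entropy for a given second moment. So the total increase of $h(W)$ is at most
$$\frac{Kn}2\log\frac{9D}n\le KLn. \tag{2}$$

Now consider one round. Stack its $K$ Gaussian vectors into $\theta\in\mathbb R^{Ks}$. Let $A$ be block diagonal, with $K$ copies of the submatrix of $V$ formed by the columns in $S_b$. Each $z_j$ is used only once in the round. Therefore all $K$ answers are functions of $W+A\theta$ and of the decoder's state at the start of the round. Proposition 1 applies with $m=Ks$. Each halving step lowers $h(W)$ by exactly $Kn\log2$.

Suppose the expected fraction of wrong answers is at most $1/10$. Sum Proposition 1 over all rounds, and use Proposition 2 and the concavity of the square root. The total increase of $h(W)$ is at least
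$$KBL\,\alpha s\Big(0.747-2\sqrt{0.1}-\frac\alpha2\Big)-BLM\log2-KLn\log2 .$$
The bracket exceeds $0.11$, and $M\log2\le0.01\,K\alpha s$. Moreover,
$$0.1\,B\alpha s=\frac{s\sqrt B}{6000\,C}\ge2n.$$
Hence the increase is at least $KLn(2-\log2)>KLn$, which contradicts (2). ∎

## 4 Recovery of Adaptively Chosen Signals

### 4.1 Algorithm and Main Results

Fix $C>1$ and put
$$\kappa=\min\{1,C-1\},\qquad k=s+\lceil2s/\kappa\rceil,\qquad \delta=\frac\kappa{100},\qquad \eta=\frac{C-1}{100}.$$

The threshold of Yang et al. (2014) contains the term $\|(x-x^s)^s\|/\sqrt s$, which depends on the unknown signal. We evaluate this term, with $k$ in place of $s$, at the current gradient step:
$$\lambda(w)=\frac{\|(w-w^k)^k\|}{\sqrt k},\qquad \Theta(w)=\operatorname{sign}(w)\,\big[\,|w|-\lambda(w)\big]_+ .$$
This removes the need for a threshold schedule or a discontinuous stopping rule. It also makes the estimate a Lipschitz function of the matrix, so one randomized rounding step at the end is enough to limit what the output reveals.

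Let $\phi(u)=\cos(\pi u/2)$ for $|u|\le1$, and $\phi(u)=0$ otherwise. Then $\phi^2$ is a probability density.

> **Algorithm 2: Homotopy Proximal Mapping with Randomized Rounding**
>
> **Input:** $U$, $y=Ux$, and the number of iterations $T\ge1$.
>
> 1. Set $v_0=0$. For $t=0,\dots,T-1$, set $v_{t+1}=\Theta\big(v_t-U^\top(Uv_t-y)\big)$.
> 2. Set $\mu=v_T$ and $\Delta=\|y-U\mu\|+2^{-T}\|y\|$.
> 3. Draw $\zeta_0,\zeta_1,\dots,\zeta_d$ independently with density $\phi^2$. Set $\rho=\eta\Delta e^{\zeta_0}/\sqrt k$.
> 4. Set $\hat x_i=\mu_i+\rho\zeta_i$ if $|\mu_i+\rho\zeta_i|>\rho$, and $\hat x_i=0$ otherwise.

We also allow $T=\infty$. In that case $2^{-T}=0$ and $\mu=\lim v_t$, with $\mu=0$ if the limit does not exist.

**Theorem 2.** *Let $U$ have independent $\mathcal N(0,1/n)$ entries, where*
$$n\ge\frac{c}{\kappa^3}\Big(s\log\frac{ed}s+\Big(1+\frac sC\Big)\sqrt Q\Big). \tag{3}$$
*Run Algorithm 2 separately on each of $Q$ adaptively chosen signals. For every adversary, with probability at least $0.99$, every output is $2k$-sparse and satisfies*
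$$\|\hat x-x\|\le C\big(\|x-x^s\|+2^{-T}\|x\|\big).$$

**Corollary 3.** *For each $C>1$ there are $a_C,b_C>0$ such that, whenever $1\le Q\le d/s$,*
$$a_C\Big(s\log\frac{ed}s+s\sqrt{\frac Q{\log2Q}}\Big)\ \le\ n_C(d,s,Q)\ \le\ b_C\Big(s\log\frac{ed}s+s\sqrt Q\Big).$$

*Proof.* The upper bound is Theorem 2 with $T=\infty$.

A robust scheme recovers a Gaussian vector on $s$ fixed coordinates exactly with positive probability, so $n\ge s$. Together with the bound for one signal cited in Section 2, this gives the first term of the lower bound.

For the second term, take $M=0$ in Theorem 1. If $Q_0\le Q$, then $D=sB\le sQ\le d$, and the attack contradicts robustness. Hence
$$Q<Q_0=O_C\big((n/s)^2\log(2n/s)\big),$$
which gives $n=\Omega_C(s\sqrt{Q/\log 2Q})$. ∎

**Remark 4.** Each iteration costs $O(nd)$ arithmetic operations, as in HPM. Theorem 1 tolerates an additive error, so it also applies to the guarantee of Theorem 2 once $C2^{-T}\le1/100$.

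### 4.2 Proof of Theorem 2

For a signal $x$, define the distortion
$$\beta_x(U)=\sup\big\{\,\big|\|Uv\|-1\big|\ :\ v\in\mathbb Rx+\Sigma_{8k},\ \|v\|=1\big\}.$$
This function is $1$-Lipschitz in $U$. We need three lemmas, which are proved in the appendix.

**Lemma 1.** *For all $w,w',x$, we have $\Theta(w)\in\Sigma_{2k}$,*
$$\|\Theta(w)-\Theta(w')\|\le3\|(w-w')^{4k}\|,\qquad \|x-\Theta(x)\|\le(1+\kappa/4)\|x-x^s\|.$$

**Lemma 2.** *If $x$ is fixed and $n\ge c\,\delta^{-2}k\log(ed/s)$, then $\Pr\big(\beta_x(U)>\delta/2\big)\le2e^{-n\delta^2/32}$.*

**Lemma 3.** *Let $u_j=m_j(U;u_1,\dots,u_{j-1})+\zeta_j$ be a finite sequence. Assume that each $m_j$ is Lipschitz in $U$, and that the $\zeta_j$ have density $\phi^2$ and are independent of each other and of $U$. Then*
$$I(U;u)\le\frac{\pi^2}{2n}\,\mathbb E\sum_j\|\nabla_Um_j\|^2 .$$

Define
$$R_0=\|x-\Theta(x)\|,\qquad R=R_0+2^{-T}\|x\|.$$
These quantities do not depend on $U$. Write $\mu(U)$ and $\Delta(U)$ for the results of steps 1 and 2 on the input $(U,Ux)$.

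**Proposition 3.** *If $\beta_x(U)\le\delta$, then*
$$\|\mu(U)-x\|\le(1+10\delta)R,\qquad \|\mu(U)-\Theta(x)\|\le18\delta R,\qquad R/3\le\Delta(U)\le2R. \tag{4}$$
*If also $\beta_x(U')\le\delta$, then*
$$\|\mu(U)-\mu(U')\|\le14R\|U-U'\|,\qquad|\Delta(U)-\Delta(U')|\le16R\|U-U'\|. \tag{5}$$

*Proof.* One iteration is the map
$$\Phi_U(v)=\Theta\big(x+(U^\top U-I)(x-v)\big).$$
Suppose the span of $a$ and $b$ lies in $\mathbb Rx+\Sigma_{8k}$. The distortion bounds give
$$|\langle Ua,Ub\rangle-\langle a,b\rangle|\le3\delta\|a\|\|b\|,$$
$$|\langle Ua,Ub\rangle-\langle U'a,U'b\rangle|\le2(1+\delta)\|U-U'\|\|a\|\|b\|.$$
Now $\|w^{4k}\|$ is the maximum of $\langle w,b\rangle$ over unit vectors $b\in\Sigma_{4k}$. So Lemma 1 gives, for $v,v'\in\Sigma_{2k}$,
$$\|\Phi_U(v)-\Theta(x)\|\le9\delta\|x-v\|, \tag{6}$$
$$\|\Phi_U(v)-\Phi_U(v')\|\le9\delta\|v-v'\|, \tag{7}$$
$$\|\Phi_U(v)-\Phi_{U'}(v)\|\le7\|U-U'\|\|x-v\|. \tag{8}$$
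Since $9\delta\le0.09$, the iteration converges by (7). It therefore suffices to treat finite $T$ and then pass to the limit.

Let $e_t=\|x-v_t\|$. By (6), $|e_{t+1}-R_0|\le9\delta e_t$. Hence
$$e_t\le(1+10\delta)R_0+4^{-t}\|x\|,\qquad e_T\ge0.9R_0-4^{-T}\|x\| .$$
The first inequality in (4) follows. The second follows from (6) and $e_{T-1}\le2R$. We also get
$$R/2\le e_T+2^{-T}\|x\|\le3R/2.$$
The middle quantity equals $\Delta(U)$ up to a factor $1\pm\delta$, which proves the third.

Let $v_t'$ be the iterates for $U'$. By (7) and (8),
$$\|v_{t+1}-v'_{t+1}\|\le\tfrac14\|v_t-v'_t\|+7e_t\|U-U'\|.$$
Summing this recursion and using $T4^{1-T}\le2\cdot2^{-T}$, we obtain
$$\|v_T-v'_T\|\le7\big(1.5R_0+T4^{1-T}\|x\|\big)\|U-U'\|\le14R\|U-U'\|.$$
Finally,
$$|\Delta(U)-\Delta(U')|\le\big(e_T+2^{-T}\|x\|\big)\|U-U'\|+(1+\delta)\|v_T-v'_T\|\le16R\|U-U'\|. \qquad ∎$$

**Corollary 4.** *If $\beta_x(U)\le\delta$, the output of Algorithm 2 satisfies the conclusion of Theorem 2.*

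*Proof.* Step 4 leaves the zero coordinates of $\mu$ at zero and changes each other coordinate by at most $2\rho$. So $\hat x$ is $2k$-sparse, and $\|\hat x-\mu\|\le2\rho\sqrt{2k}\le16\eta R$. By (4) and Lemma 1,
$$\|\hat x-x\|\le(1+10\delta+16\eta)(1+\kappa/4)\big(\|x-x^s\|+2^{-T}\|x\|\big).$$
The factor in front is at most $C$. ∎

It remains to show that the adversary is unlikely to find a signal with large distortion. For this we extend $\mu$ and $\Delta$ to all matrices.

**Proposition 4.** *If $R>0$, there are functions $\bar\mu$ and $\bar\Delta\ge R/3$ on $\mathbb R^{n\times d}$ that equal $\mu$ and $\Delta$ wherever $\beta_x\le\delta/2$. The functions $\bar\mu$ and $\log\bar\Delta$ are Lipschitz, and almost everywhere*
$$\sum_{i=1}^d\|\nabla\bar\mu_i\|^2\le c\,kR^2,\qquad\|\nabla\log\bar\Delta\|^2\le c/\delta^2 .$$

*Proof.* Let $\chi=\min\{1,[2-2\beta_x/\delta]_+\}$. This function is $(2/\delta)$-Lipschitz. It equals one where $\beta_x\le\delta/2$ and vanishes where $\beta_x\ge\delta$. Define
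$$\bar\mu=\Theta(x)+\chi\cdot(\mu-\Theta(x)),\qquad\log\bar\Delta=\log R+\chi\cdot\log(\Delta/R),$$
where the products are zero when $\chi=0$. By (4) and (5), $\bar\mu$ is $50R$-Lipschitz, $\log\bar\Delta$ is $(48+2\log3/\delta)$-Lipschitz, and $\bar\Delta\ge R/3$.

The values of $\bar\mu$ lie in $\Sigma_{4k}$, so its difference quotients lie in the closed set $\Sigma_{8k}$. At a point of differentiability, the range of its derivative is therefore a linear subspace contained in $\Sigma_{8k}$. Such a subspace has dimension at most $8k$. The squared Frobenius norm of the derivative is thus at most $8k(50R)^2$. ∎

*Proof of Theorem 2.* Fix the adversary's randomness. For the analysis, consider an ideal run in which the decoder is told each signal and uses $\bar\mu,\bar\Delta$ in steps 3 and 4. If $R=0$, it returns $x$.

Couple the real and ideal runs by using the same matrix and noise. They agree up to and including the choice of the first signal with $\beta_x(U)>\delta/2$. By Corollary 4, it suffices to bound the probability, in the ideal run, of
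$$\mathcal B=\{\beta_{x^{(q)}}(U)>\delta/2\text{ for some }q\le Q\}.$$

For each signal of the ideal run, record
$$u_0=\log\bar\Delta(U)+\zeta_0,\qquad u_i=\bar\mu_i(U)/\rho+\zeta_i\quad(1\le i\le d),$$
where $\rho=\eta e^{u_0}/\sqrt k$. If $R=0$, record only the noise variables. The full record $u$ determines all outputs and all signals, and it has the form required by Lemma 3.

Almost surely $\rho\ge\eta R/(3e\sqrt k)$. Proposition 4 and Lemma 3 therefore give
$$I(U;u)\le\frac{cQ}{n}\Big(\frac1{\delta^2}+\frac{k^2}{\eta^2}\Big). \tag{9}$$

Let $p_0$ be the probability of $\mathcal B$ when $U$ is replaced by a copy independent of $u$. By Lemma 2 and (3),
$$p_0\le2Qe^{-n\delta^2/32}\le e^{-n\delta^2/64}.$$
The data processing inequality, applied to the indicator of $\mathcal B$, gives $I(U;u)\ge\Pr(\mathcal B)\log(1/p_0)-\log2$. Combining this with (9),
$$\Pr(\mathcal B)\le\frac{c}{n\delta^2}+\frac{cQ}{n^2\delta^2}\Big(\frac1{\delta^2}+\frac{k^2}{\eta^2}\Big).$$
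We have $k\le4s/\kappa$ and $\eta\ge\kappa C/200$. So the right side is at most $0.01$ if the constant in (3) is large enough. ∎

## 5 Low-Rank Matrix Recovery

### 5.1 Main Result

Now the signals are $N\times N$ matrices, and $U$ is any linear map from $\mathbb R^{N\times N}$ to $\mathbb R^n$. In this section, $\Sigma_m$ is the set of matrices of rank at most $m$, and $x^m$ is a best rank-$m$ approximation of $x$. The required guarantee is $\|\hat x-x\|\le C\|x-x^r\|$ in Frobenius norm.

**Theorem 5.** *Fix $C>1$ and let $1\le Q\le N/r$. The least number $n$ of measurements of a memoryless $Q$-robust scheme for rank-$r$ recovery satisfies*
$$a_C\,rN\sqrt{\frac Q{\log2Q}}\ \le\ n\ \le\ b_C\,rN\sqrt Q,$$
*where $a_C,b_C>0$ depend only on $C$.*

**Remark 5.** If $N/r$ is large enough, a memoryless scheme with the optimal $O(rN)$ measurements is broken by a constant number of adaptive signals.

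### 5.2 Proof of Theorem 5

For the lower bound, let each block consist of the entries in $r$ rows. There are $\lfloor N/r\rfloor$ disjoint blocks of size $s=rN$, and a matrix supported on one block has rank at most $r$. Apply Theorem 1 with $\Sigma=\Sigma_r$ and argue as in Corollary 3.

For the upper bound, take $k=r+\lceil2r/\kappa\rceil$ and $T=\infty$, and let $\Theta$ soft-threshold the singular values. Lemmas 1 and 2 remain true with $r$ in place of $s$ and $kN$ in place of $k\log(ed/s)$, as shown in the appendix. The proof of Proposition 3 is then unchanged.

A linear space of $N\times N$ matrices of rank at most $8k$ has dimension at most $8kN$ (Flanders, 1962). So Proposition 4 holds with $ckNR^2$ in place of $ckR^2$.

Only the rounding step needs a change. Let $\zeta$ be an $N\times N$ matrix with independent entries of density $\phi^2$. For a universal constant $c_1$, we have $\|\zeta\|_{\rm op}\le c_1\sqrt N$ with probability at least $1-2e^{-10N}$ (Vershynin, 2018, Theorem 4.4.5). Return
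$$\hat x=(\mu+\rho\zeta)^{2k},\qquad\rho=\frac{\eta\Delta e^{\zeta_0}}{2c_1\sqrt{kN}} .$$
The matrix $\hat x-\mu$ has rank at most $4k$ and operator norm at most $2\rho\|\zeta\|_{\rm op}$. When the bound on $\zeta$ and (4) hold, this gives $\|\hat x-\mu\|\le16\eta R$, as needed in Corollary 4.

Inequality (9) now holds with $(kN)^2$ in place of $k^2$. Thus, for $n\ge b_CrN\sqrt Q$, the total failure probability is at most $0.01+2Qe^{-10N}<0.1$. ∎

## 6 Conclusions

For decoders without memory and $Q\le d/s$, serving $Q$ adaptive signals takes about $s\log(ed/s)+s\sqrt Q$ measurements. The lower bound applies to every matrix, and a randomized form of homotopy proximal mapping nearly attains it. A factor $\sqrt{\log 2Q}$ remains between the two bounds. We have not determined the answer for $Q>d/s$, and we do not claim that $s\sqrt Q$ measurements are necessary for decoders with large memory.

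## Appendix A. Proof of Lemma 1

Let $w^*_1\ge w^*_2\ge\cdots$ be the magnitudes of the entries of $w$, padded with zeros. Then $\lambda(w)$ is the root mean square of $w^*_{k+1},\dots,w^*_{2k}$. Hence
$$w^*_{2k}\le\lambda(w)\le w^*_{k+1},$$
and $\Theta(w)\in\Sigma_{2k}$.

Let $J$ be the union of the index sets of the $2k$ largest entries of $w$ and of $w'$. Put $a=[w]_J$ and $a'=[w']_J$. These restrictions change neither $\lambda$ nor $\Theta$. They lie in $\Sigma_{4k}$, and $\|a-a'\|\le\|(w-w')^{4k}\|$.

Sorting magnitudes is nonexpansive, so $|\lambda(a)-\lambda(a')|\le\|a-a'\|/\sqrt k$. Soft thresholding at a fixed level is also nonexpansive. Therefore
$$\|\Theta(a)-\Theta(a')\|\le\|a-a'\|+\sqrt{4k}\,|\lambda(a)-\lambda(a')|\le3\|a-a'\|.$$

For the last claim, $(k+1-s)\lambda(x)^2\le\|x-x^s\|^2$, so
$$\|x-\Theta(x)\|^2=\sum_i\min\{x_i^2,\lambda(x)^2\}\le s\lambda(x)^2+\|x-x^s\|^2\le(1+\kappa/2)\|x-x^s\|^2 .$$

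For matrices, use singular values in place of magnitudes. Let $P$ project onto the span of the top $2k$ left singular vectors of both $w$ and $w'$, and define $P'$ likewise on the right. Put $a=PwP'$ and $a'=Pw'P'$. These compressions keep the top $2k$ singular triples and create no larger remaining singular values, so they have the properties used above. The map to sorted singular values is nonexpansive by Mirsky's inequality. Singular value thresholding is a proximal mapping and so is nonexpansive. The same calculation applies. ∎

## Appendix B. Proof of Lemma 2

We use the following form of Gordon's theorem (Gordon, 1988). Let $\mathcal T$ be a subset of the unit sphere, and let $\ell=\mathbb E\sup_{v\in\mathcal T}\langle g,v\rangle$ for a standard Gaussian vector $g$. Then
$$\Pr\Big(\sup_{v\in\mathcal T}\big|\|Uv\|-1\big|>\frac{\ell+1+t}{\sqrt n}\Big)\le2e^{-t^2/2}.$$

Let $\mathcal T$ be the set of unit vectors $v=ax+b$ with $a\in\mathbb R$ and $b\in\Sigma_{8k}$. Put $x'=x-x^{8k}$. Since $x^{8k}$ is a best approximation of $x$ from $\Sigma_{8k}$, we have $\|ax'\|\le1$. So $v-ax'$ lies in $\Sigma_{16k}$ and has norm at most $2$. It follows that
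$$\ell\le1+2\,\mathbb E\|g^{16k}\|.$$
This is at most $c\sqrt{k\log(ed/s)}$ for vectors and at most $c\sqrt{kN}$ for matrices. Taking $t=\delta\sqrt n/4$ proves the lemma. ∎

## Appendix C. Proof of Lemma 3

Given $U$, the density of $u$ is $F_u(U)^2$, where
$$F_u(U)=\prod_j\phi\big(u_j-m_j(U;u_1,\dots,u_{j-1})\big).$$
For each $u$, this function is Lipschitz in $U$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) gives
$$\mathbb E_U\Big[F_u^2\log\frac{F_u^2}{\mathbb E_UF_u^2}\Big]\le\frac2n\,\mathbb E_U\|\nabla F_u\|^2 .$$

Integrate over $u$. The left side becomes $I(U;u)$. On the right, $\nabla F_u=0$ almost everywhere on the set where $F_u=0$. On its complement we differentiate the product and obtain
$$I(U;u)\le\frac2n\,\mathbb E\Big\|\sum_j\frac{\phi'(\zeta_j)}{\phi(\zeta_j)}\nabla_Um_j\Big\|^2 .$$

The factor $\phi'(\zeta_j)/\phi(\zeta_j)$ is independent of $U$ and of the earlier noise variables. It has mean $\int\phi\phi'=0$ and variance $\int(\phi')^2=\pi^2/4$. The terms of the sum are therefore orthogonal, and the lemma follows. ∎
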